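# Around the Closedness Condition in a Farkas type Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-asymptotic stable Farkas lemma of Dinh, Goberna and Volle assumes that $\operatorname{epi}f^*+K$ is weak\*-closed, where $f$ is the objective and $K$ is the characteristic cone of a convex system. We ask which constraint qualification this assumption imposes for one fixed $f$. In a Banach space, it forces the Farkas-Minkowski property exactly when $\operatorname{dom}f^*$ is finite-dimensional and attains certain lexicographic maxima. It forces the local Farkas-Minkowski property exactly when $f$ is finite with finite-dimensional subdifferentials. For finite $f$, it follows from the local property exactly when the space is reflexive and $\operatorname{dom}f^*$ is open. In $\mathbb R^n$ we classify the resulting conditions for all finite objectives. In particular, stable strong Lagrangian duality depends on such an objective only through $\operatorname{dom}f^*$.

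**Key words** Convex infinite systems; Stable Farkas lemma; Constraint qualifications; Lexicographic order; James' theorem

**Mathematics Subject Classification** Primary 90C25; Secondary 49N15; 46N10; 46B10

## 1 Introduction

Let $X$ be a real Banach space with $\dim X\ge2$, and let $\Gamma(X)$ be the set of proper lower semicontinuous convex functions on $X$. We study systems
$$\sigma=\{f_i(x)\le0,\ i\in I;\ x\in C\},$$
with $I$ arbitrary, $f_i\in\Gamma(X)$, and $C$ nonempty, closed and convex. The solution set of $\sigma$ is denoted by $A$, and its characteristic cone is
$$K=\operatorname{cone}\Big(\operatorname{epi}\delta_C^*\cup\bigcup_{i\in I}\operatorname{epi}f_i^*\Big).$$

Dinh, Goberna and Volle [6, Theorem 4.2] prove a non-asymptotic stable Farkas lemma for $f\in\Gamma(X)$ and all systems in the class
$$\mathcal S(f):=\{\sigma:\ A\cap\operatorname{dom}f\ne\emptyset\ \text{ and }\ \operatorname{epi}f^*+K\text{ is }w^*\text{-closed}\}.$$
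They point out in [6, Remark 4.2] that, unlike its predecessor in [5], their result does not assume that $\sigma$ is Farkas-Minkowski (FM). This raises a question.

(Q) *For a given $f$, which constraint qualification is expressed by $\sigma\in\mathcal S(f)$? In particular, when does it bring back the FM assumption?*

The closest earlier results are of two kinds. For a fixed objective and system, closedness conditions of this type characterize the stable Farkas lemma; see [9] and [7, Proposition 16]. When the objective ranges over a whole class, such as the linear or the continuous convex functions, duality and optimality theorems characterize the FM and locally Farkas-Minkowski (LFM) properties [3, 10, 14]. To our knowledge, the dependence of $\mathcal S(f)$ on a single $f$ has not been determined.

Section 2 fixes the tools, and Section 3 gives two counterexamples. The answer to (Q) is in Section 4. Theorems 4.1 and 4.2 describe and compare the classes $\mathcal S(f)$ for finite $f$ with finite-dimensional $\operatorname{dom}f^*$. Theorems 4.3 and 4.4 identify all $f\in\Gamma(X)$ that force FM and LFM, respectively. Theorem 4.5 identifies the finite $f$ for which LFM suffices. Section 5 applies these results to Lagrangian duality.

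## 2 Preliminaries

As usual, $f^*$ is the conjugate of $f$ and $\delta_C$ is the indicator of $C$. The symbols $\operatorname{co}$ and $\operatorname{cone}$ stand for the convex hull and the generated convex cone, including $0$. Closures in $X^*\times\mathbb R$ are weak\* closures. A finite member of $\Gamma(X)$ is continuous.

All affine functions are understood to be continuous. We identify $(x^*,r)$ with the affine function $a=\langle x^*,\cdot\rangle-r$, and write $a'=x^*$ for its slope. Then
$$E_f:=\operatorname{epi}f^*\qquad\text{and}\qquad D_f:=\operatorname{dom}f^*$$
are the set of affine minorants of $f$ and the set of their slopes. The cone $K$ contains the nonpositive constants. If $A\cap\operatorname{dom}f\neq\emptyset$, then [6, Lemmas 4.2 and 4.3] give
$$\overline K=\{a:\ a\le0\text{ on }A\},\qquad \overline{E_f+K}=\{w:\ w\le f\text{ on }A\}.\tag{2.1}$$

The classical sum rule states that $E_{f+g}=E_f+E_g$ when one of $f,g\in\Gamma(X)$ is finite and continuous at a point of the domain of the other. Hence, if $S$ is nonempty, closed and convex, and either $f$ is finite or $\operatorname{dom}f\cap\operatorname{int}S\ne\emptyset$, then for affine $w$,
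$$w\le f\text{ on }S\ \Longrightarrow\ w\le p\text{ on }S\text{ for some }p\in E_f.\tag{2.2}$$

A consistent system is *FM* if $K=\overline K$. It is *LFM* if $K$ contains each $a\in\overline K$ that vanishes somewhere on $A$. The latter is equivalent to the normal cone formula
$$N_A(x)=N_C(x)+\operatorname{cone}\bigcup_{i:\,f_i(x)=0}\partial f_i(x),\qquad x\in A.$$
See [4, 5] for these notions. Note that $\mathcal S(0)$ is the class of FM systems.

A *flag* is a linearly independent tuple $d=(d_1,\dots,d_k)$ in $X$, with $k$ finite and $0\le k<\dim X$. We write $y^*>_d0$ if the numbers $\langle y^*,d_j\rangle$ are not all zero and the first nonzero one is positive. For $D\subset X^*$, let $\operatorname{Lex}D$ be the set of flags along which $D$ has a lexicographic maximum. Thus $d\in\operatorname{Lex}D$ means that there is $x^*\in D$ such that no $y^*\in D$ satisfies $y^*-x^*>_d0$.

A sequence $(x_n)$ in $X$ is called

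- *$f$-tight* if $(f-p)(x_n)\to0$ for some $p\in E_f$;
- *$f$-remote* if for each $p\in E_f$ there is $q\in E_f$ with $\liminf_n(q-p)(x_n)>0$;
- *$D$-normal* if there is $x^*\in D$ with $\sup_n\langle y^*-x^*,x_n\rangle<+\infty$ for each $y^*\in D$.

An $f$-tight sequence is $D_f$-normal, with $x^*=p'$. A *refinement* of $(x_n)$ is a sequence $(y_n)$ with $y_n\in\overline{\operatorname{co}}\{x_k:k\ge n\}$ for all $n$.

We use four classical facts.

**(F1)** For finite $f$, the point $x^*$ is norm-interior to $D_f$ if and only if $f-x^*$ is coercive, if and only if the sublevel set $[f-x^*\le f(0)+1]$ is bounded (Moreau-Rockafellar; see [2]).

**(F2)** A bounded closed convex set on which every continuous linear form attains its supremum is weakly compact (James [13]).

**(F3)** Let $B$ be compact Hausdorff. If a bounded subset of $C(B)$ is not relatively weakly compact, then it contains a sequence $(w_k)$ such that, for some $b_m\in B$, the two iterated limits of $w_k(b_m)$ exist and differ (Grothendieck [11]).

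**(F4)** Every infinite-dimensional Banach space contains a basic sequence. The coefficient functionals of all its normalized block bases have a common bound. In a reflexive space every basic sequence $(e_k)$ is shrinking: the norm of each continuous linear form on $\overline{\operatorname{span}}\{e_k:k\ge n\}$ tends to $0$ (see [1]).

## 3 Two counterexamples

The first example shows that $\mathcal S(f)$ depends on $f$ and may contain non-FM systems.

**Example 3.1.** Let $X=C=\mathbb R^2$ and $f_t(u,v)=e^t(1+u-t)-v$ for $t\in\mathbb R$. Then $A=\{v\ge e^u\}$. Every nonconstant member of $K$ has a positive coefficient of $u$, so $-v\in\overline K\setminus K$.

Take $f(u,v)=u^2$, and suppose that $w=\alpha u-\beta v-r\le f$ on $A$. Then $\beta\ge0$. If $\beta=0$, then $w\in E_f$. If $\beta>0$ and $t$ minimizes $u^2-\alpha u+\beta e^u$, then $w-\beta f_t\in E_f$. Hence $\sigma\in\mathcal S(f)$.

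Now take $g(u,v)=v^2$, so that $-v\le g$ on $A$. In a decomposition $-v=p+a$ with $p\in E_g$ and $a\in K$, the function $p$ does not depend on $u$. So $a$ is a nonpositive constant, and $-v\le v^2$ everywhere, which is false. Hence $\sigma\notin\mathcal S(g)$.

In infinite dimension even LFM may fail, and $D_f$ does not determine $\mathcal S(f)$.

**Example 3.2.** Let $X=C=\ell_2$, with the constraints $\pm x_i\le0$ for $i\in\mathbb N$. Then $A=\{0\}$ and $K=c_{00}\times\mathbb R_+$, so $\sigma$ is not LFM. For $f=\|\cdot\|$ we have $E_f+K=\ell_2\times\mathbb R_+$, so $\sigma\in\mathcal S(f)$.

The function $g=(1+\|\cdot\|^2)^{1/2}$ satisfies $D_g=D_f$. If $1+x^*=p+a$ with $p\in E_g$ and $a\in K$, then $p(0)=g(0)$. This gives $p'=0$ and $x^*\in c_{00}$. By (2.1), $\sigma\notin\mathcal S(g)$.

## 4 The closedness condition revisited

We begin with four lemmas. The first is an elementary form of Rådström's cancellation law [17], in which the cone need not be closed. See [12] for related laws.

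**Lemma 4.1.** *Let $G\subset X^*\times\mathbb R$ be nonempty, convex, compact and finite-dimensional, and let $Q$ be a convex cone containing $0$. If $G+a\subset G+Q$, then $a\in Q$.*

**Proof.** Take a finite-dimensional subspace $Y$ containing $G$ and $a$, replace $Q$ by $Q\cap Y$, and use induction on $\dim Y$. The case $Y=\{0\}$ is trivial.

If $a\notin Q$, there is a nonzero linear form $\ell$ on $Y$ with $\ell\le0$ on $Q$ and $\ell(a)\ge0$. Let $G_0$ be the set of maximizers of $\ell$ on $G$. For $p\in G_0$, write $p+a=q+b$ with $q\in G$ and $b\in Q$. Applying $\ell$ gives $q\in G_0$ and $\ell(a)=\ell(b)=0$. Thus $G_0+a\subset G_0+(Q\cap\ker\ell)$. After translating $G_0$ into $\ker\ell$, the induction hypothesis gives $a\in Q$, a contradiction. $\square$

**Lemma 4.2.** *Assume that $A\ne\emptyset$, and that $f$ is finite or $\operatorname{dom}f\cap\operatorname{int}A\ne\emptyset$. Suppose that $K$ contains each $a\in\overline K$ which tends to $0$ along some $f$-tight sequence in $A$. Then $\sigma\in\mathcal S(f)$.*

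**Proof.** Let $w\in\overline{E_f+K}$ and $m:=\inf_A(f-w)\in[0,+\infty)$. By (2.1) and (2.2), $w+m=p+a$ with $p\in E_f$ and $a\in\overline K$. Along a minimizing sequence of $f-w$ on $A$, the nonnegative functions $f-p$ and $-a$ both tend to $0$. Hence $a\in K$, and $w=p+(a-m)\in E_f+K$. $\square$

The next lemma produces systems whose characteristic cone misses exactly one ray of its closure.

**Lemma 4.3.** *Let $h$ be a nonconstant affine function, and let $h(x_n)=0$ for all $n$. Choose $e$ with $\langle h',e\rangle=1$, and put*
$$P:=\{u:\|u\|^2\le\langle h',u\rangle\},\qquad C_n:=\overline{\operatorname{co}}\{x_k:k\ge n\},$$
$$A:=\operatorname{cl}\big(\operatorname{co}\{x_n+e/n:n\ge1\}+P\big).$$
*There is a Lipschitz convex function $f_1$ such that $\sigma=\{f_1(x)\le0;\ x\in X\}$ has solution set $A$ and the following properties.*

(i) *$\overline K\setminus K=\{-th:t>0\}$. In particular, $\sigma$ is not FM.*

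(ii) *If $\bigcap_nC_n=\emptyset$, then $\sigma$ is LFM.*

(iii) *If $(x_n)$ is $f$-remote, and $f$ is finite or $\operatorname{dom}f\cap\operatorname{int}A\ne\emptyset$, then $\sigma\in\mathcal S(f)$.*

(iv) *If $f$ is finite and $(x_n)$ is $f$-tight, then $\sigma\notin\mathcal S(f)$.*

**Proof.** Let $N$ be the cone of affine functions that are nonpositive on $A$. It contains $-h$. We first show that
$$a\in N,\quad\limsup_na(x_n)\ge0\quad\Longrightarrow\quad a=-th\ \text{ for some }t\ge0.\tag{4.1}$$
For $a\in N$ and $u\in P$ we have $\limsup_na(x_n)+\langle a',u\rangle\le0$. Under the hypothesis of (4.1), the upper limit is therefore $0$, and $a'\le0$ on $P$. Every $u$ with $\langle h',u\rangle>0$ has a positive multiple in $P$, so $a'=-th'$ for some $t\ge0$. The constant $a+th$ equals $a(x_n)$ for all $n$, and so it is $0$.

Define
$$\mathcal F:=\{a\in N:\ \|a'\|\le1,\ \ a(x_n-e/n)\le n^{-2}\ \ \forall n\},\qquad f_1:=\sup\mathcal F.$$
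The function $f_1$ is convex and 1-Lipschitz, and it vanishes on $A$. Its affine minorants are exactly the members of $\mathcal F$. Thus $K=\mathbb R_+\mathcal F$.

(i) For $t>0$ we have $-th(x_n-e/n)=t/n$, so $-th\notin K$. Any other nonzero $a\in N$ satisfies $a(x_n-e/n)<0$ for large $n$, by (4.1). A small positive multiple of such an $a$ lies in $\mathcal F$. Hence $K=N\setminus\{-th:t>0\}$.

In particular, $a-\varepsilon\in K$ for all $a\in N$ and $\varepsilon>0$. By separation, the solution set of $\sigma$ is $A$. So $\overline K=N$.

For (ii) and (iii) we use the implication
$$y_k\in A,\quad h(y_k)\to0\quad\Longrightarrow\quad\lim_k\operatorname{dist}(y_k,C_n)=0\ \text{ for each }n.\tag{4.2}$$
To prove it, we may assume that $y_k=\sum_i\lambda_{ki}(x_i+e/i)+u_k$, with convex weights $\lambda_{ki}$ and $u_k\in P$. Then
$$h(y_k)\ge\sum_i\lambda_{ki}/i+\|u_k\|^2.$$
It follows that $y_k-\sum_i\lambda_{ki}x_i\to0$ and that $\lambda_{ki}\to0$ for each $i$. Moving the weights of $x_1,\dots,x_{n-1}$ to $x_n$ proves (4.2).

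(ii) Applied to constant sequences, (4.2) shows that $h$ has no zero on $A$. The conclusion follows from (i).

(iii) Let $(y_k)$ be as in (4.2), and let $p\in E_f$. By remoteness, there are $q\in E_f$, $\varepsilon>0$ and $n$ such that $q-p\ge\varepsilon$ on $C_n$. Hence
$$\liminf_k(f-p)(y_k)\ge\liminf_k(q-p)(y_k)\ge\varepsilon.$$
So $(y_k)$ is not $f$-tight. By (i), Lemma 4.2 applies.

(iv) Take $p\in E_f$ with $(f-p)(x_n)\to0$. Since $f$ is finite, there is $t>0$ with $p-th\notin E_f$. On $A$ we have $p-th\le f$. Suppose that $p-th=q+a$ with $q\in E_f$ and $a\in K$. Then $a(x_n)\ge(p-f)(x_n)\to0$. By (4.1) and (i), $a=0$, which contradicts the choice of $t$. $\square$

The following description of a sequence by its successive dominant directions is known. It underlies the astral space of Dudík, Schapire and Telgarsky [8].

**Lemma 4.4.** *Let $L\subset X^*$ be a finite-dimensional subspace, and suppose that some nonzero element of $L$ is bounded along $(x_n)$. After passing to a subsequence, there is a flag $d$ such that, for $y^*\in L$,*
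$$\begin{cases}\langle y^*,x_n\rangle\to+\infty&\text{if }y^*>_d0,\\ \langle y^*,x_n\rangle\text{ is bounded}&\text{if }\langle y^*,d_j\rangle=0\text{ for all }j.\end{cases}\tag{4.3}$$
*For $D\subset L$, this subsequence is $D$-normal if and only if $d\in\operatorname{Lex}D$.*

**Proof.** Regard the $x_n$ as linear forms on $L$. If they are bounded, stop. Otherwise, pass to a subsequence whose norms in $L^*$ tend to infinity and whose normalizations converge. The limit is the evaluation at some $d_1\in X$. Repeat the procedure on $L\cap d_1^\perp$.

After finitely many steps we obtain independent vectors $d_1,\dots,d_k$ satisfying (4.3). The given nonzero element of $L$ annihilates them, so $k<\dim X$. The last assertion follows from (4.3). $\square$

Conversely, given a flag $d$, the sequence
$$x_n^d:=n^kd_1+n^{k-1}d_2+\dots+nd_k\tag{4.4}$$
lies in a closed hyperplane and satisfies (4.3) for all $y^*\in X^*$. It is therefore $D$-normal if $d\in\operatorname{Lex}D$, and $f$-remote if $d\notin\operatorname{Lex}D_f$.

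**Theorem 4.1 (The constraint qualification attached to an objective).** *Let $f\in\Gamma(X)$ be finite, with $D_f$ finite-dimensional. For a consistent system $\sigma$, the following are equivalent:*

(i) *$\sigma\in\mathcal S(f)$.*

(ii) *$K$ contains each $a\in\overline K$ which tends to $0$ along some $D_f$-normal sequence in $A$.*

**Proof.** [(ii)⟹(i)] This follows from Lemma 4.2.

[(i)⟹(ii)] Let $a\in\overline K$ tend to $0$ along a $D_f$-normal sequence $(x_n)$ in $A$. Subtracting a linear form from $f$, we may suppose that normality holds with $x^*=0\in D_f$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put
$$\Lambda(q):=\lim_{\mathcal U}q(x_n)\in[-\infty,+\infty),\qquad q\in E_f.$$

Let $W$ be the subspace of those $y^*\in\operatorname{span}D_f$ for which $\lim_{\mathcal U}\langle y^*,x_n\rangle$ is finite. As $W$ is finite-dimensional, this limit equals $\langle y^*,\bar x\rangle$ on $W$ for some $\bar x\in X$. Thus $\Lambda(q)=q(\bar x)$ if $q'\in W$, and $\Lambda(q)=-\infty$ otherwise. The first case occurs, because $0\in D_f$.

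If $q\in E_f$ and $q(\bar x)\ge\beta$, then $q(\bar x)\le f(\bar x)$ and $\langle q',u\rangle\le f(\bar x+u)-\beta$ for all $u$. So the sets $\{q\in E_f:\Lambda(q)\ge\beta\}$, $\beta\in\mathbb R$, are compact subsets of $W\times\mathbb R$. Consequently, the set $G$ of maximizers of $\Lambda$ is nonempty, convex, compact and finite-dimensional.

Let $q\in G$. By (i) and (2.1), $q+a=q_1+a_1$ with $q_1\in E_f$ and $a_1\in K$. Since $a(x_n)\to0$ and $a_1(x_n)\le0$, we get $\Lambda(q_1)\ge\Lambda(q)$. Hence $G+a\subset G+K$, and Lemma 4.1 gives $a\in K$. $\square$

**Theorem 4.2 (Comparison of two objectives).** *Let $f,g\in\Gamma(X)$ be finite, with $D_f$ and $D_g$ finite-dimensional. Then*
$$\mathcal S(f)\subset\mathcal S(g)\iff\operatorname{Lex}D_g\subset\operatorname{Lex}D_f.$$

**Proof.** [⟸] Let $\sigma\in\mathcal S(f)$, and let $a\in\overline K$ tend to $0$ along a $D_g$-normal sequence in $A$. If $a'=0$, then $a=0\in K$. Otherwise, apply Lemma 4.4 with $L=\operatorname{span}(D_f\cup D_g\cup\{a'\})$. The resulting flag lies in $\operatorname{Lex}D_g$, hence in $\operatorname{Lex}D_f$. So the subsequence is $D_f$-normal, and $a\in K$ by Theorem 4.1. The same theorem now gives $\sigma\in\mathcal S(g)$.

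[⟹] Suppose that $d\in\operatorname{Lex}D_g\setminus\operatorname{Lex}D_f$. Lemma 4.3, applied to the sequence (4.4), gives a system $\sigma\in\mathcal S(f)$. The sequence $(x_n^d+e/n)$ lies in $A$ and is $D_g$-normal, and $-h\in\overline K\setminus K$ tends to $0$ along it. By Theorem 4.1, $\sigma\notin\mathcal S(g)$. $\square$

To treat arbitrary objectives, we need remote sequences even when $D_f$ is $w^*$-compact, in which case flags provide none. The nonreflexive part of the next proof adapts the method of James' theorem. The double limits and the stabilization of a sequence follow Pryce [16], and the successive minimization follows Simons [18]; see also [15].

**Lemma 4.5.** *If $f\in\Gamma(X)$ is finite and $D_f$ is infinite-dimensional, then $X$ contains an $f$-remote sequence.*

**Proof.** *Step 1: a change of space.* Subtracting an affine minorant that is exact at $0$, we may suppose that $f\ge0=f(0)$. Then $f^*\ge0=f^*(0)$. The set $B:=[f^*\le1]$ is convex and $w^*$-compact, because $f$ is bounded near $0$. For $x^*\in D_f$ and $\mu:=\max\{1,f^*(x^*)\}$, convexity gives $x^*/\mu\in B$. So $B$ is infinite-dimensional.

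Let $T:X\to C(B)$ be the evaluation map, and let $Z$ be the closure of $TX$. It is an infinite-dimensional Banach space. Put $\gamma(z):=\max_Bz$, so that $\|z\|=\max\{\gamma(z),\gamma(-z)\}$.

Each $p\in E_f$ equals $\bar p\circ T$ for a unique affine function $\bar p$ on $Z$. Define $F:=\sup\{\bar p:p\in E_f\}$. Then $F\circ T=f$, and
$$F\ge0=F(0),\qquad F\ge\gamma-1,\qquad F(z)\le1\ \text{ if }\|z\|\le1.\tag{4.5}$$
The last bound follows from $\bar p(z)\le\mu\|z\|-f^*(x^*)$, where $x^*=p'$.

If $(z_n)$ is $F$-remote and $\|Tx_n-z_n\|\to0$, then $(x_n)$ is $f$-remote. We therefore suppose that no sequence in $Z$ is $F$-remote, and seek a contradiction.

Constant sequences show that $F$ is finite. Given any sequence $(z_n)$, there is $p\in E_F$ such that $\liminf_n(q-p)(z_n)\le0$ for all $q\in E_F$. By (2.2), the infimum of $F-p$ on each set $\overline{\operatorname{co}}\{z_k:k\ge n\}$ is then $0$. Consequently,
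$$\text{every sequence in }Z\text{ has an }F\text{-tight refinement.}\tag{4.6}$$

*Step 2: the case where $Z$ is reflexive.* Take a normalized basic sequence in $Z$, and let $M$ be the bound in (F4). We claim that it has a normalized block basis $(e_n)$ such that $\gamma\ge c\|\cdot\|$ on $\operatorname{cone}\{e_n:n\ge1\}$ for some $c>0$.

If such an inequality holds on the span of some tail, use that tail. Otherwise, choose successive normalized blocks with $\gamma(-e_n)\le2^{-n-1}/M$. For $z=\sum t_ne_n$ with $t_n\ge0$ we have $t_n\le M\|z\|$. Hence $\gamma(-z)\le\|z\|/2$, and so $\gamma(z)=\|z\|$. This proves the claim.

In a convex combination of the vectors $4^ke_k$, $k\ge n$, some $4^ke_k$ has weight at least $2^{-k}$. Thus every refinement $(y_n)$ of $(4^ne_n)$ satisfies $\|y_n\|\ge2^n/M$. Since $(e_n)$ is shrinking, $p(y_n)=o(\|y_n\|)$ for every affine $p$. But $F(y_n)\ge c\|y_n\|-1$, which contradicts (4.6).

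*Step 3: stabilization when $Z$ is not reflexive.* Apply (F3) to the unit ball of $Z$. After multiplying by a real scalar and discarding finitely many terms, we obtain a bounded sequence $w=(w_k)$ in $Z$, points $b_m\in B$ and $\alpha\in\mathbb R$ with
$$\lim_mw_k(b_m)\ge\alpha+3\quad\forall k,\qquad\lim_kw_k(b_m)\le\alpha\quad\forall m.$$
Let $Y$ be the closed span of $w$. For a refinement $v$ of $w$, define
$$\Phi_v(z,t):=\limsup_kF(z-tv_k),\qquad(z,t)\in Y\times\mathbb R.$$
By (4.5), $\Phi_v$ is a nonnegative convex function which vanishes at the origin and is bounded near it. Refining $v$ does not increase $\Phi_v$.

For $u\in\overline{\operatorname{co}}\{w_k:k\ge1\}$ and every $m$, we have $\liminf_k\gamma(u-v_k)\ge u(b_m)-\alpha$. Letting $m\to\infty$ and using (4.5) gives
$$\Phi_v(u,1)\ge2.\tag{4.7}$$
Moreover, given $v$ and $(z,t)$, some refinement $v'$ of $v$ has $\Phi_{v'}(z,t)<+\infty$. This follows from (4.6), applied to the bounded sequence $(z-tv_k)$.

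Let $(\xi_j)$ run through a countable dense subset of $Y\times\mathbb R$, visiting each of its points infinitely often. Put $v^0=w$. Inductively, choose a refinement $v^j$ of $v^{j-1}$ for which $\Phi_{v^j}(\xi_j)$ is within $1/j$ of its finite infimum over all refinements of $v^{j-1}$. Set $v_k:=v_k^k$.

Each refinement $v'$ of $v$ agrees, from some index on, with a refinement of $v^j$. Hence $\Phi_{v'}(\xi_j)$ and $\Phi_v(\xi_j)$ are finite and differ by at most $1/j$. So the two functions agree on the dense set. A convex function that is finite on a dense set and bounded near one point is finite and continuous everywhere. Therefore
$$\Phi_{v'}=\Phi_v=:\Phi\quad\text{for every refinement }v'\text{ of }v.\tag{4.8}$$

*Step 4: the contradiction when $Z$ is not reflexive.* Put $V_n:=\overline{\operatorname{co}}\{v_k:k\ge n\}$ and $s_0:=(0,0)$. Choose $u_n\in V_n$ which minimizes $u\mapsto\Phi(s_{n-1}+2^{1-n}(u,1))$ on $V_n$ up to $4^{-n}$, and put $s_n:=s_{n-1}+2^{-n}(u_n,1)$. Let
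$$\bar u_n:=\sum_{i\ge n}2^{n-1-i}u_i\in V_n,\qquad s:=(\bar u_1,1).$$
Then $s=s_{n-1}+2^{1-n}(\bar u_n,1)$ for every $n$. By convexity and the choice of $u_n$,
$$2\Phi(s_n)\le\Phi(s_{n-1})+\Phi(s)+4^{-n}.$$
The numbers $\eta_n:=\Phi(s)-\Phi(s_n)$ thus satisfy $2\eta_n\ge\eta_{n-1}-4^{-n}$. Since $\eta_0\ge2$ by (4.7), we get $\eta_n\ge2^{-n}$ for all $n\ge0$.

By (4.6), there are $p\in E_F$ and a refinement $(y_k)$ of $(\bar u_k)$ such that $(F-p)(\bar u_1-y_k)\to0$. Passing to a subsequence, suppose that $\langle p',y_k\rangle\to\beta\in\mathbb R$. The sequence $(y_k)$ refines $v$. By (4.8), the affine function
$$\ell(z,t):=p(z)-t\beta=\lim_kp(z-ty_k)$$
satisfies $\ell\le\Phi$ and $\ell(s)=\Phi(s)$. Hence
$$2^{1-n}\big(\langle p',\bar u_n\rangle-\beta\big)=\ell(s)-\ell(s_{n-1})\ge\eta_{n-1}\ge2^{1-n}.$$
So $\langle p',\bar u_n\rangle\ge\beta+1$ for all $n$, and then $\langle p',y_k\rangle\ge\beta+1$ for all $k$. This contradicts the definition of $\beta$. $\square$

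**Theorem 4.3 (Objectives that force the FM property).** *For $f\in\Gamma(X)$, the following are equivalent:*

(i) *Every $\sigma\in\mathcal S(f)$ is FM.*

(ii) *Every $\sigma\in\mathcal S(f)$ with $C=X$ and a single Lipschitz constraint is FM.*

(iii) *$D_f$ is finite-dimensional and $\operatorname{Lex}D_f$ contains all flags.*

*In that case, $f$ is Lipschitz and $\mathcal S(f)$ is exactly the class of FM systems.*

**Proof.** [(iii)⟹(i)] Flags of length one show that $D_f$ is $w^*$-bounded, hence bounded. So $f$ is finite and Lipschitz. Theorem 4.2 gives $\mathcal S(f)=\mathcal S(0)$.

[(i)⟹(ii)] This is immediate.

[(ii)⟹(iii)] Suppose first that some $x_0$ lies outside $\operatorname{dom}f$. The constant sequence $x_0$ is then $f$-remote. Take $y\in\operatorname{dom}f$ and an affine $h$ with $h(x_0)=0$ and $h(y)>\|y-x_0\|^2$. In Lemma 4.3 we have $x_0+P\subset A$, so $y\in\operatorname{int}A$. Parts (i) and (iii) of that lemma contradict (ii). Hence $f$ is finite.

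By the same two parts, no closed hyperplane contains an $f$-remote sequence. The sequences (4.4) then show that $\operatorname{Lex}D_f$ contains all flags.

Finally, suppose that $D_f$ is infinite-dimensional, and let $H$ be a closed hyperplane through $0$. The set $D_{f|_H}$ contains the restrictions of the members of $D_f$, so it is infinite-dimensional too. Lemma 4.5 gives an $f|_H$-remote sequence in $H$. By Hahn-Banach and (2.2), each affine minorant of $f|_H$ is dominated on $H$ by a member of $E_f$. So the sequence is $f$-remote, a contradiction. $\square$

**Remark 4.1.** Condition (iii) holds when $D_f$ is compact and finite-dimensional. Thus a norm forces FM if and only if $\dim X<\infty$.

Compactness is not necessary. In $\mathbb R^2$, let $Q=\{(\alpha,\beta):\alpha\ge-1,\ (\alpha^+)^2\le\beta\le1\}$, and define $f$ by
$$f^*(\alpha,\beta)=\delta_Q(\alpha,\beta)+\sup_{n\ge1}n(1+n\alpha-n^2\beta).$$
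Then $D_f=Q\setminus\{0\}$. A linear form maximized on $Q$ at $0$ is also maximized at $(-1,0)$, so (iii) holds.

**Theorem 4.4 (Objectives that force the LFM property).** *For $f\in\Gamma(X)$, the following are equivalent:*

(i) *Every $\sigma\in\mathcal S(f)$ is LFM.*

(ii) *$f$ is finite, and $\partial f(x)$ is finite-dimensional for every $x\in X$.*

**Proof.** [(ii)⟹(i)] Let $\sigma\in\mathcal S(f)$, and let $a\in\overline K$ vanish at $\bar x\in A$. The set $G:=\{q\in E_f:q(\bar x)=f(\bar x)\}$ is nonempty, convex, compact and finite-dimensional. For $q\in G$, write $q+a=q_1+a_1$ with $q_1\in E_f$ and $a_1\in K$. Evaluation at $\bar x$ gives $q_1\in G$. By Lemma 4.1, $a\in K$.

[(i)⟹(ii)] If $x_0\notin\operatorname{dom}f$, the system built from $x_0$ in the previous proof lies in $\mathcal S(f)$. It is not LFM, because $-h$ vanishes at $x_0\in A$. So $f$ is finite.

Suppose that $\partial f(\bar x)$ contains a linearly independent sequence $(x_n^*)$. Choose an algebraic linear form $\varphi$ on $X^*$ with $\varphi(x_n^*)=(-1)^nn$, and put $M:=\ker\varphi$. Since $\partial f(\bar x)$ is bounded, $\varphi$ is discontinuous and $M$ is norm-dense. Since $\partial f(\bar x)$ is convex, $\varphi$ maps it onto $\mathbb R$, so $\partial f(\bar x)+M=X^*$.

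The system $\{\langle y^*,x-\bar x\rangle\le0,\ y^*\in M;\ x\in X\}$ has
$$A=\{\bar x\},\qquad K=\{a:\ a'\in M,\ a(\bar x)\le0\}.$$
It is not LFM, whereas $E_f+K=\{w:w(\bar x)\le f(\bar x)\}$ is $w^*$-closed. This contradicts (i). $\square$

**Theorem 4.5 (Objectives for which the LFM property suffices).** *For finite $f\in\Gamma(X)$, the following are equivalent:*

(i) *Every LFM system belongs to $\mathcal S(f)$.*

(ii) *$X$ is reflexive and $D_f$ is norm-open.*

**Proof.** [(ii)⟹(i)] By (F1), an $f$-tight sequence in $A$ is bounded, so it has a weak cluster point in $A$. An affine function tending to $0$ along the sequence vanishes at that point. Lemma 4.2 therefore applies to every LFM system.

[(i)⟹(ii)] Assume that (ii) fails. By Lemma 4.3(ii) and (iv), it is enough to find an $f$-tight sequence in a closed hyperplane with $\bigcap_nC_n=\emptyset$.

*Case 1: there is $x^*\in D_f\setminus\operatorname{int}D_f$.* Put $\psi:=f-x^*-f(0)-1$. The set $S:=[\psi\le0]$ is a convex neighborhood of $0$, and it is unbounded by (F1). Take $y_n\in S$ with $\|y_n\|\to\infty$, and put $u_n:=y_n/\|y_n\|$. Along a subsequence, two independent continuous linear forms converge on $(u_n)$. So some nonzero $h\in X^*$ satisfies $h(u_n)\to0$.

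Let $H:=\ker h$, and choose $e$ with $h(e)=1$. For each $t>0$ and large $n$, both $tu_n$ and $-th(u_n)e$ lie in $S$. Their midpoint lies in $S\cap H$, and its norm tends to $t/2$. Thus $S\cap H$ is unbounded, and some $z^*\in X^*$ is unbounded above on it.

Let $m:=\inf_H\psi$, which is finite. Given $n$, take $y\in H$ with $\psi(y)<m+1/n$. For small $\lambda>0$, we have $\psi<m+1/n$ on $(1-\lambda)y+\lambda(S\cap H)$. Hence there is $x_n\in H$ with
$$\psi(x_n)<m+1/n,\qquad\langle z^*,x_n\rangle\ge n.$$
By (2.2), some affine minorant of $\psi$ is at least $m$ on $H$, so $(x_n)$ is $f$-tight. The second inequality gives $\bigcap_nC_n=\emptyset$.

*Case 2: $D_f$ is open and $X$ is not reflexive.* Take any $x^*\in D_f$, define $\psi$ as above, and let $H$ be a closed hyperplane through $0$. By (F1), $S:=H\cap[\psi\le0]$ is a bounded closed convex neighborhood of $0$ in the nonreflexive space $H$. By (F2), some $z^*\in X^*$ does not attain its supremum $\beta$ on $S$. Choose $x_n\in S$ with $\langle z^*,x_n\rangle\to\beta$. Then $\bigcap_nC_n=\emptyset$.

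The function $\psi$ is positive on $H^+:=H\cap[z^*\ge\beta]$. By (2.2), it has an affine minorant $b$ that is nonnegative on $H^+$. Since $\operatorname{dist}(x_n,H^+)\to0$,
$$0\le(\psi-b)(x_n)\le-b(x_n)\le o(1).$$
So $(x_n)$ is $f$-tight. $\square$

## 5 Applications

In finite dimension, the position of $\mathcal S(f)$ between the two classical qualifications can be read from $D_f$.

**Corollary 5.1 (Testing a qualification with one objective).** *Let $f$ be a finite convex function on $\mathbb R^n$, $n\ge2$. Then*
$$\sigma\text{ is FM}\ \Longrightarrow\ \sigma\in\mathcal S(f)\ \Longrightarrow\ \sigma\text{ is LFM}.$$
*The first implication is reversible for all $\sigma$ if and only if $\operatorname{Lex}D_f$ contains all flags. The second is reversible for all $\sigma$ if and only if $D_f$ is open.*

**Proof.** The first implication is [6, Lemma 4.4]. The rest follows from Theorems 4.3, 4.4 and 4.5. $\square$

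**Example 5.1.** For the Euclidean norm on $\mathbb R^n$, $n\ge2$, the functions
$$f(x)=(1+\|x\|^2)^{1/2},\qquad g(x)=\|x\|-\ln(1+\|x\|)$$
are differentiable and strictly convex, and they have the same recession function. However, $D_f$ is the closed unit ball and $D_g$ is the open one. So $\mathcal S(f)$ consists of the FM systems, and $\mathcal S(g)$ consists of the LFM systems.

For a least squares objective $f_M(x)=\|Mx-b\|^2$, we have $D_{f_M}=(\ker M)^\perp$. Thus $\operatorname{Lex}D_{f_M}$ consists of the flags in $\ker M$, and Theorem 4.2 gives
$$\mathcal S(f_M)\subset\mathcal S(f_N)\iff\ker N\subset\ker M.$$
These objectives alone produce a continuum of distinct qualifications between FM and LFM.

We turn to Lagrange multipliers. Let $\mathbb R_+^{(I)}$ be the set of finitely supported nonnegative families, and adopt the rule $0\cdot(+\infty)=0$. We say that *stable strong duality* holds for $(f,\sigma)$ if, for every $x^*\in X^*$,
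$$\inf_{x\in A}\{f(x)-\langle x^*,x\rangle\}=\max_{\lambda\in\mathbb R_+^{(I)}}\ \inf_{x\in C}\Big\{f(x)-\langle x^*,x\rangle+\sum_i\lambda_if_i(x)\Big\}.$$

**Proposition 5.1 (Transfer of stable strong duality).** *For finite convex functions $f,g$ on $\mathbb R^n$, $n\ge2$, the following are equivalent:*

(i) *For every consistent $\sigma$, stable strong duality for $(f,\sigma)$ implies stable strong duality for $(g,\sigma)$.*

(ii) *$\operatorname{Lex}D_g\subset\operatorname{Lex}D_f$.*

*In particular, if $\operatorname{dom}f^*=\operatorname{dom}g^*$, then $f$ and $g$ have stable strong duality under exactly the same consistent systems.*

**Proof.** Given a consistent $\sigma$, put $g_\lambda:=\delta_C+\sum_i\lambda_if_i$ and
$$\hat\sigma:=\{g_\lambda(x)\le0,\ \lambda\in\mathbb R_+^{(I)};\ x\in X\}.$$
This system has solution set $A$. Since $g_\lambda+g_\mu=g_{\lambda+\mu}$ and $tg_\lambda=g_{t\lambda}$ for $t>0$, its characteristic cone is $\hat K=\bigcup_\lambda E_{g_\lambda}$.

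The sum rule gives $E_f+\hat K=\bigcup_\lambda E_{f+g_\lambda}$. By (2.1), stable strong duality for $(f,\sigma)$ is therefore equivalent to $\hat\sigma\in\mathcal S(f)$, and likewise for $g$. Theorem 4.2 now yields [(ii)⟹(i)].

If (ii) fails, the proof of Theorem 4.2 provides $\sigma\in\mathcal S(f)\setminus\mathcal S(g)$ with $C=X$ and one finite constraint. For this system $\hat K=K$, so (i) fails. $\square$
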